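# Memory Limits of Initial Excitation-based Adaptive Observers for Discrete-Time MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers based on initial excitation (IE) replace persistent excitation by memory. This paper determines how much memory they need. We consider noise-free discrete-time linear plants in block observer canonical form, with $m$ inputs, $q$ outputs and $n=qr$ states, $r\ge2$. The observer may be any piecewise continuous recursion, so switching is allowed. Let $\ell=q+m$ and $N_0=\ell(r\ell+r-m)$. For $m\ge2$, knowing the parameters as soon as the IE condition holds requires exactly $N_0$ real states. If $m>q$, asymptotic convergence alone requires the same number, even for stable plants and exponentially decaying signals. This threshold is sharp: if $2\le m\le q$ and $r\ge3\ell^2$, an observer can discard $\ell$ states and recover them from later measurements by decoding a rank-metric code. The resulting order $N_0-\ell$ is minimal for $m=q$. For $m<q$, we determine the minimal order for convergence to within fewer than $n$ states.

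## I. Introduction

An adaptive observer reconstructs the parameters and the state of a plant from its input and output. Under persistence of excitation (PE), a gradient law can forget old measurements, because the information in them keeps returning. When the excitation is temporary, that information has to be stored. IE-based designs [2], [3] and estimators based on interval excitation [4] store it in matrix-valued filters.

Dey, Bandyopadhyay and Bhasin [1] recently gave such an observer for discrete-time multi-input multi-output (MIMO) linear time-invariant (LTI) plants. It combines two filter layers with a switched gradient law. The second layer alone has $D(D+3)/2$ distinct states, where $D=n(q+m+1)$. It is natural to ask how far this order can be reduced, and how the answer depends on the numbers of inputs and outputs.

Lower bounds are known for regressions without shift structure. Streaming linear prediction needs quadratically many bits [5], and the continuous state dimension of exact ridge regression was determined in [6]. These bounds do not apply here, since consecutive regressors of a plant overlap and its outputs cannot be chosen freely. Indeed, fast least-squares algorithms [7] and recursive exact modeling [8], [9] use the overlap to obtain memory linear in the lag. The reachable states of fast least-squares algorithms are studied in [10], and the least number of *samples* needed for identification is found in [11]. To our knowledge, these works leave open the least order of a MIMO observer that may use any estimation principle.

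*Contributions:* For the plant class of [1] with $r\ge2$, we distinguish observers that know the parameters as soon as the IE condition holds from those that only converge. We find the minimal order of the first kind for all $q$ and $m$. For $m\ge2$ and $r\ge3\ell^2$, we show that the second kind can be smaller if and only if $m\le q$, and we find its minimal order whenever $m\ge q$. The lower bounds cover nonlinear, time-varying and switched observers.

Reducing a memory bound to invariance of domain is a standard step, used for instance in [6]. The main work here is to construct one decaying future that two different plants can both produce. The reduced observer borrows unique decoding in the rank metric from [12].

*Notations:* We write $\mathbb I_a^b=\{a,\dots,b\}$, $\operatorname{col}(\cdot)$ for vertical stacking, and $\operatorname{im}$ for the column space. The Euclidean norm and its induced matrix norm are both denoted by $\|\cdot\|$.

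## II. Preliminaries

We use the excitation condition of [1].

**Definition 1.** A matrix signal $W_t$ is *strongly initially exciting* (SIE) at time $t$ if $\sum_{i<t}W_i^\top W_i\ge\zeta I$ for some $\zeta>0$.

In [1], $t$ must also be at least the number of columns of $W_t$. Since the sum is nondecreasing, this does not affect which signals are SIE at some time.

One real number can encode any amount of data, so a lower bound needs a regularity assumption.

**Definition 2.** A map is *piecewise continuous* if its domain is a countable union of relatively closed sets, on each of which its restriction is continuous.

We recall three facts of semialgebraic geometry [13, Ch. 2]:

- Semialgebraic maps do not increase dimension.
- Semialgebraic maps are piecewise continuous.
- A semialgebraic set of dimension at most $N$, where $N\ge1$, is a finite disjoint union of sets semialgebraically homeomorphic to open cubes of dimension at most $N$. It therefore injects semialgebraically into $\mathbb R^N$.

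Consequently, a semialgebraic recursion whose reachable memory contents lie in such a set has a piecewise continuous realization on $\mathbb R^N$. Finitely many discrete labels cost no dimension. We represent subspaces by their orthogonal projectors. The $k$-dimensional subspaces of $\mathbb R^a$ then form a compact set, the Grassmannian, of dimension $k(a-k)$.

## III. Problem Formulation

Let $q,m\ge1$, $r\ge2$ and $n=qr$. The plant $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$ of [1] reads, in blocks of size $q$,

$$
x^{(i)}_{t+1}=x^{(i+1)}_t+A^{(i)}y_t+B^{(i)}u_t\quad(i\in\mathbb I_1^r),\qquad y_t=x_t^{(1)},
$$

with $x^{(r+1)}_t=0$. The parameters and $x_0$ are unknown. Put

$$
\ell=q+m,\qquad d=r\ell,\qquad T_*=r+d,\qquad N_0=\ell(T_*-m).
$$

Define the sample, the regressor and the *window* by

$$
v_t=\operatorname{col}(y_t,u_t),\qquad \phi_t=\operatorname{col}(v_{t-1},\dots,v_{t-r}),\qquad \xi_t=\operatorname{col}(y_t,\phi_t).
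$$

We identify a plant with $\Theta=[\Theta_1\ \cdots\ \Theta_r]$, where $\Theta_i=[A^{(i)}\ B^{(i)}]$. For $t\ge r$,

$$
y_t=\Theta\phi_t,\qquad x_t^{(i)}=\sum_{s=i}^r\Theta_s v_{t+i-1-s}. \tag{1}
$$

Given $\Theta$, any first $r$ samples correspond to exactly one $x_0$. Hence a sequence is a trajectory of $\Theta$ if and only if its windows $\xi_t$, $t\ge r$, lie in the $d$-dimensional space $\mathcal G(\Theta)=\ker[I\ \ {-\Theta}]$. Let

$$
V_t=\operatorname{span}\{\xi_s:r\le s<t\}.
$$

**Lemma 1.** The regressor $W_t$ of [1] is SIE at time $t$ if and only if $\dim V_t=d$.

*Proof.* In [1], the vector $\psi$ collects the parameters and $x_0$. The regression $y_t=w_t\psi$ is obtained by solving $x_{t+1}=Fx_t+(A-F)C^\top y_t+Bu_t$ along the measurements, where $F$ is fixed and has the same canonical form as $A$. By induction, a candidate $\psi'$ satisfies $y_s=w_s\psi'$ for all $s<t$ exactly when its plant reproduces these outputs.

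The matrix $W_s$ contains $w_s$, and its other blocks are linear combinations of $w_0,\dots,w_s$. Thus SIE is equivalent to uniqueness of the consistent pair $(\Theta,x_0)$. This holds exactly when only one space $\mathcal G(\Theta)$ contains $V_t$, that is, when $\dim V_t=d$. ∎

An *observer of order $N$* is a recursion

$$
z_{t+1}=f_t(z_t,v_t),\qquad \hat\Theta_t=g_t(z_t),\qquad z_t\in\mathbb R^N, \tag{2}
$$

with fixed $z_0$, piecewise continuous $f_t$ and arbitrary $g_t$. Every stored quantity is part of $z_t$. We call a trajectory *admissible* if its plant is Schur stable, its samples decay exponentially, and it is SIE at some time.

**Definition 3.** An observer is *convergent* if $\hat\Theta_t\to\Theta$ on every admissible trajectory. It is *capturing* if, on every admissible trajectory, $\hat\Theta_t=\Theta$ whenever $\dim V_t=d$. The least orders of such observers are $N_{\rm conv}$ and $N_{\rm cap}$.

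Clearly $N_{\rm conv}\le N_{\rm cap}$. With forgetting factor $\sigma\in(0,1)$, the observer of [1] is convergent. It becomes capturing if its second filter layer is read out as $S_t^{-1}\rho_t$. Our objective is to determine the two minimal orders.

## IV. The Adaptive Observer Design

The observers in this section work for all plants and inputs, admissible or not. They also recover $x_t$ in finite time.

### A. Storing the Span

The basic observer stores $(V_t,\phi_t)$. After collecting $r$ samples, it updates $V_{t+1}=V_t+\mathbb R\xi_t$ and shifts $v_t$ into the regressor. When $\dim V_t=d$, it reads $\Theta$ from $V_t=\mathcal G(\Theta)$ and $x_t$ from (1).

To count its memory, define the linear maps

$$
Ee=\operatorname{col}(0,e)\in\mathbb R^{q+d}\quad(e\in\mathbb R^\ell),\qquad J\xi_t=\operatorname{col}(y_{t-1},v_{t-2},\dots,v_{t-r},0).
$$

Then $\xi_{t-1}=J\xi_t+Ev_{t-r-1}$.

**Lemma 2.** Over all trajectories and all $t\ge r$, the pairs $(V_t,\phi_t)$ with $\dim V_t=k$ lie in a semialgebraic set of dimension at most

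$$
\begin{cases}
N_0-\ell,& k<d-m,\\
N_0,& k=d-m,\\
N_0-(d-\ell-m+1),& k>d-m.
\end{cases} \tag{3}
$$

*Proof.* List the windows backwards as $p_i=\xi_{t-i}$, $i\in\mathbb I_1^{t-r}$. Let $G_i=\operatorname{span}\{p_1,\dots,p_i\}$ and $G_0=0$. Then $JG_{i-1}\subset G_i+\operatorname{im}E$. Let $i_1<\dots<i_k$ be the indices at which $G_i$ grows, and put $b_0=\operatorname{col}(0,\phi_t)$. We construct vectors

$$
b_s=\varepsilon_sJb_{s-1}+Ee_s,\qquad \varepsilon_s\in\{0,1\},\quad e_s\in\mathbb R^\ell, \tag{4}
$$

such that $b_s-p_{i_s}\in G_{i_s-1}$.

Write $i=i_s$. If $i=1$, take $b_1=p_1$. Otherwise $p_{i-1}\in\varepsilon_sb_{s-1}+G_{i-2}$, where $\varepsilon_s=1$ if the span grew at index $i-1$ and $\varepsilon_s=0$ if it did not. Applying $J$ gives

$$
p_i\in\varepsilon_sJb_{s-1}+\operatorname{im}E+G_{i-1},
$$

which provides $b_s$.

The vectors $b_1,\dots,b_k$ form a basis of $V_t$. By (4), the pair is therefore described by $d+\ell k$ reals and $k$ bits. Since $N_0=d+\ell(d-m)$, this proves the first two cases.

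For the third case, use the bound $d+k(q+d-k)$. It decreases for $k\ge d-m$, because $d\ge2\ell$. Its value at $k=d-m+1$ is the one stated. ∎

The basic observer is thus capturing and has order $N_0$. Its memory peaks at $k=d-m$. The next three subsections save $\ell$ states at this peak. We call step $t$ *silent* if $\phi_t$ lies in the span of the earlier regressors, and *innovative* otherwise. This can be decided before $y_t$ arrives.

### B. Silent Steps at the Peak

At a silent step, $\xi_t$ is the unique vector of $V_t$ with regressor $\phi_t$. Suppose that the projection of $V_t$ onto its first $q$ coordinates has rank $q-i$. Then $y_t$ and $k-q+i$ suitable entries of $\phi_t$ determine $\xi_t$. Store $V_t$ and these entries, and recover $\phi_t$ when $y_t$ arrives.

Subspaces with this rank have codimension $i(k-q+i)\ge i$ in a Grassmannian of dimension $\ell k$. The memory therefore has dimension at most $\ell k+k-q=N_0-\ell$.

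### C. The Innovative Step with One Input

If $m=1$, the innovative step at the peak completes the identification. The parameter is $\Theta=\Theta^\circ+y_t\kappa^\top$, where $\Theta^\circ\in\mathbb R^{q\times d}$ and $\kappa\in\mathbb R^d$ depend only on $(V_t,\phi_t)$. Store just these $\ell d\le N_0-\ell$ numbers. Afterwards, hold $\Theta$ and refill the regressor with new samples, which again takes $\ell d$ numbers.

### D. The Innovative Step with Several Inputs

Let $2\le m\le q$ and $r\ge3\ell^2$. We deliberately corrupt the stored regressor, in such a way that every possible future reveals the error.

Choose $R=[R_0\ R_1\ \cdots\ R_r]\in\mathbb R^{\ell\times(q+d)}$ with kernel $V_t$, partitioned like $\xi_t$. Adding $\delta=\operatorname{col}(\delta_1,\dots,\delta_r)$ to the past samples in $\phi_t$ changes

$$
Q=[R\xi_t\ \cdots\ R\xi_{t+2\ell-1}]\in\mathbb R^{\ell\times2\ell}
$$

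by a matrix $\mathcal A\delta$. Its column $s\in\mathbb I_0^{2\ell-1}$ is $\sum_{i=1}^{r-s}R_{s+i}\delta_i$.

*Exceptional subspaces.* If the linear map $\mathcal A$ is not onto, some unit vector $(a_0,\dots,a_{2\ell-1})\in\mathbb R^{2\ell^2}$ satisfies

$$
\sum_s a_s^\top R_{s+i}=0\qquad\forall i\in\mathbb I_1^{r-2\ell+1}.
$$

For fixed $a$, these are $\ell(r-2\ell+1)$ independent linear conditions on $R$, since they are triangular with respect to the last nonzero $a_s$. The exceptional matrices therefore have codimension at least $\ell(r-4\ell+1)\ge\ell$. They form a set invariant under invertible row operations, so their kernels have the same codimension in the Grassmannian. In this case the full pair $(V_t,\phi_t)$ already fits in dimension $N_0-\ell$.

*Encoding.* Suppose that $\mathcal A$ is onto. For $\omega\in\mathbb R^\ell$, let $\mathcal T(\omega)$ be the $\ell\times(2\ell-1)$ banded Toeplitz matrix whose rows are the shifts of $\omega^\top$. It has rank $\ell$ whenever $\omega\ne0$. Using a nonzero maximal minor of $\mathcal A$, choose $X\in\mathbb R^{d\times\ell}$, with at most $2\ell^2$ nonzero rows, such that

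$$
\mathcal AX\omega=[\,0\ \ \mathcal T(\omega)\,]\qquad\forall\omega. \tag{5}
$$

Then $X$ has $\ell$ independent rows. Choose $\omega$ so that $\hat\phi=\phi_t+X\omega$ vanishes in those rows, and store $(V_t,\hat\phi)$. This takes dimension $N_0-\ell$. All choices are semialgebraic if minors are tried in a fixed order.

*Waiting.* The first column in (5) is zero. Hence $V_{t+1}=V_t+\mathbb R\operatorname{col}(y_t,\hat\phi)$ is computed correctly. Now discard $V_t$. Store $V_{t+1}$, $\hat\phi$, $X$ and the incoming samples $v_t,\dots,v_{t+2\ell-1}$. The dimension is at most

$$
N_0-(d-\ell-m+1)+2\ell^3+2\ell^2\le N_0-\ell,
$$

because $d\ge3\ell^3$ and $\ell\ge4$.

*Decoding.* For a candidate $\omega'$, form $2\ell$ windows from $\hat\phi-X\omega'$ and the stored samples. Accept $\omega'$ if these windows and $V_{t+1}$ together span at most $d$ dimensions. The true $\omega$ is accepted.

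For any accepted $\omega'$, the corresponding matrix $Q(\omega')$ has rank at most $m$. Its first column is $R\xi_t$, which is nonzero because the step is innovative. The column spaces of $Q(\omega')$ and $Q(\omega)$ therefore share a line, and

$$
\operatorname{rank}\mathcal T(\omega-\omega')=\operatorname{rank}\big(Q(\omega')-Q(\omega)\big)\le2m-1<\ell. \tag{6}
$$

Thus $\omega'=\omega$. The observer recovers $\phi_t$, processes the stored samples, and resumes the basic recursion with $k>d-m$. The last inequality in (6) is equivalent to $m\le q$.

### E. The Complete Observer

**Algorithm 1** (for $m=1$, or for $2\le m\le q$ and $r\ge3\ell^2$).

1. Run the basic observer until $\dim V_t=d-m$.
2. While the steps are silent, use the storage rule of Sec. IV-B.
3. At the next innovative step, use Sec. IV-C if $m=1$ and Sec. IV-D otherwise.
4. Output $\Theta$ and $x_t$ once they are available.

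This observer has order $N_0-\ell$. For $m=1$ it is capturing. For $m\ge2$ it is exact at most $2\ell$ steps after SIE first holds.

## V. Minimality Analysis

### A. Conflicting Histories

A *history* is a list $h=(v_0,\dots,v_{T-1})$. Let $\mu\ge1$. Two histories of equal length are in *$\mu$-conflict* if they have a common infinite continuation, of size $O(\mu^t)$, that makes them SIE trajectories of two distinct plants with spectral radii at most $\mu$. A *finite $\mu$-conflict* is defined in the same way with a finite continuation.

**Lemma 3.** Let histories of length $T$ depend continuously on a parameter in a nonempty open subset of $\mathbb R^a$. If distinct parameters always give a $\mu$-conflict, for one fixed $\mu$, then $N_{\rm conv}\ge a$. If they always give a finite $\mu$-conflict, then $N_{\rm cap}\ge a$.

*Proof.* Put $\lambda=1/(2\mu)$, and replace $v_t$ by $\lambda^tv_t$ and $\Theta_i$ by $\lambda^i\Theta_i$. This preserves trajectories, SIE and distinctness of plants, and it multiplies the eigenvalues of $A$ by $\lambda$. The infinite trajectories become admissible. The finite ones extend to admissible trajectories under zero input.

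The state $z_T$ is a piecewise continuous function of the parameter. By Baire's theorem, it is continuous on some open ball. It is also injective, since equal states followed by equal samples give equal estimates. Invariance of domain gives $N\ge a$. ∎

### B. Splitting the Window

Fix $j\in\mathbb I_1^m$, and put $k=d-j$ and $t_1=r+k$. Split $u_t$ into its first $j$ entries $u_t^a$ and the remainder $u_t^b$. Reorder $\xi_t$ as $(\nu_t,\chi_t)$, where

$$
\nu_t=\operatorname{col}(u^a_{t-1},y_t)\in\mathbb R^{j+q}
$$

and $\chi_t\in\mathbb R^k$ contains the other entries.

**Lemma 4.**

(a) There is a $k$-periodic sequence for which any $k$ consecutive vectors $\chi_t$ form a basis.

(b) For $j=m$, there is a sequence that vanishes for $t\ge d$ and for which each of the following families is a basis:

$$
(\phi_r,\dots,\phi_{r+d-1}),\qquad(\chi_r,\dots,\chi_{r+k-1}),\qquad(\chi_{r+1},\dots,\chi_{r+k}). \tag{7}
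$$

*Proof.* Each scalar channel appears in $\chi_t$ at the lags $a,\dots,r$, with $a\in\{1,2\}$. A unit impulse at time $\tau$ in that channel appears in $\chi_{\tau+a},\dots,\chi_{\tau+r}$, each time in a different position. Choose one impulse per channel so that these time intervals partition $\mathbb I_r^{r+k-1}$. Then $0\le\tau<k$, and $[\chi_r\ \cdots\ \chi_{r+k-1}]$ is a permutation matrix. Repeating the impulses with period $k$ leaves this matrix unchanged and proves (a).

For (b), consider the unrepeated sequence, its delay by one step, and the same construction for $\phi_t$. They show that each determinant in (7) is a nonzero polynomial in $v_0,\dots,v_{d-1}$. The product of these polynomials is also nonzero. ∎

Call a space $V$ of windows *regular* if $V\cap\operatorname{im}E=0$. For $j=m$, the vector $\chi_{t+1}$ is $\xi_t$ with its last block deleted. The third family in (7) therefore shows that, for $T\le T_*-m$, the space $V_T$ is regular on an open dense set of histories. We will use the following property.

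**(R)** A finitely supported sequence whose windows all lie in a regular space is zero.

Indeed, a last nonzero sample $\delta_\tau$ would give the window $E\delta_\tau$ at time $\tau+r$.

A *prefix* is a list $\pi=(v_0,\dots,v_{t_1-2},y_{t_1-1})$. If its vectors $\chi_r,\dots,\chi_{t_1-1}$ form a basis, its windows span

$$
V(\pi)=\{(\Pi\chi,\chi):\chi\in\mathbb R^k\}
$$

for a matrix $\Pi$ that depends continuously on $\pi$.

A *graph with slope* $\Lambda\in\mathbb R^{q\times j}$ is the subspace $L=\{(a,\Lambda a):a\in\mathbb R^j\}$. The relation

$$
e_t:=\nu_t-\Pi\chi_t\in L \tag{8}
$$

can be solved for $y_t$. It is the equation of a plant in which $u^a_{t-1}$ has coefficient $\Lambda$. A continuation of $\pi$ is an SIE trajectory of this plant if its residuals $e_t$, $t\ge t_1$, span $L$.

Now take two such prefixes $\pi,\pi'$, and let $\delta=\pi-\pi'$, extended by zeros. Along any common continuation, for $t\ge t_1$,

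$$
\gamma_t:=e'_t-e_t=(\Pi-\Pi')\chi_t+\Pi'\chi_t(\delta). \tag{9}
$$

These vectors lie in

$$
\Delta=\operatorname{im}(\Pi-\Pi')+\operatorname{span}\{\Pi'\chi_t(\delta):t\ge t_1\}, \tag{10}
$$

which does not depend on the continuation. If $\Delta=0$, then $\Pi=\Pi'$ and every window of $\delta$ lies in $V(\pi)$.

### C. A Common Future for Two Plants

We absorb the discrepancy $\Delta$ into the choice of two slopes. The bounds must be uniform in $\Delta$, because Lemma 3 needs a single $\mu$.

**Lemma 5.** There is a constant $K$, depending only on $j$ and $q$, with the following property. For every subspace $\Delta\subset\mathbb R^{j+q}$ with $1\le\min(\dim\Delta,q)\le j$, there are graphs $L\ne L'$ and a linear map $P:\Delta\to L$ such that

$$
P\Delta+(L\cap L')=L,\qquad (I+P)\Delta+(L\cap L')=L'. \tag{11}
$$

The two slopes and $P$ have norm at most $K$.

*Proof.* Let $i=\min(\dim\Delta,q)$. Graphs are open and dense among the $j$-dimensional subspaces. Choose a graph $L$ such that $S=L+\Delta$ has dimension $j+i$. Both $L$ and $\Delta$ have dimension at least $i$, so a generic $j$-dimensional subspace $L'\subset S$ satisfies $L'+L=L'+\Delta=S$. Choose one close enough to $L$ to be a graph. Since $i\ge1$, we have $L'\ne L$.

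As $\Delta\subset L+L'$, there is a linear map $P:\Delta\to L$ with $(I+P)\Delta\subset L'$. Write any $a\in L$ as $a'+\gamma$, with $a'\in L'$ and $\gamma\in\Delta$. Then

$$
a+P\gamma=a'+(I+P)\gamma\in L\cap L'.
$$

This proves the first identity in (11). The second follows in the same way from $L'\subset L+\Delta$.

Applying orthogonal maps near the identity to $(\Delta,L,L',P)$ gives a common norm bound on a neighborhood of $\Delta$. Compactness of the finitely many Grassmannians gives $K$. ∎

Call an infinite sequence $\bar v$ a *reference* if $\bar u^b$ is bounded, any $k$ consecutive vectors $\bar\chi_t$ form a basis, and $\bar\nu_t=\bar\Pi\bar\chi_t$ for all $t\ge r$ and one matrix $\bar\Pi$. The periodic sequence in Lemma 4(a) is a reference.

**Lemma 6.** For every reference, there are a neighborhood of its prefix and a constant $\mu$ with the following property. Any $\pi,\pi'$ in that neighborhood with $\Delta\ne0$ are

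(a) in $\mu$-conflict, if $\min(\dim\Delta,q)\le j$;

(b) in finite $\mu$-conflict, if $j=1$.

*Proof.* Let $P$ be any linear map from $\Delta$ to $\mathbb R^{j+q}$ with $\|P\|\le K$. Continue both prefixes by

$$
u^b_{t-1}=\bar u^b_{t-1},\qquad \nu_t=\Pi\chi_t+P\gamma_t+\beta_t\qquad(t\ge t_1), \tag{12}
$$

where $\beta_t=0$ for $t<t_2:=t_1+r+k$. This recursion is well defined, since $\chi_t$ and $\gamma_t$ are known before $\nu_t$ is chosen.

We first show that the vectors $\gamma_t$, $t_1\le t<t_2$, span $\Delta$. As both prefixes approach that of the reference, $\Pi,\Pi'\to\bar\Pi$ and $\delta\to0$. By (9) and induction, the windows before time $t_2$ approach those of $\bar v$, uniformly in $P$. In a small enough neighborhood, the vectors $\chi_t$, $t_1+r\le t<t_2$, therefore form a basis. At these times $\chi_t(\delta)=0$, so the corresponding $\gamma_t$ span $\operatorname{im}(\Pi-\Pi')$. By (9), the earlier $\gamma_t$ then supply the remaining generators in (10).

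For (a), take $L,L',P$ from Lemma 5. From time $t_2$, let $\beta_t$ run once through a basis of $L\cap L'$ and then remain zero. The two residuals are

$$
e_t=P\gamma_t+\beta_t,\qquad e'_t=(I+P)\gamma_t+\beta_t.
$$

By (11), they span $L$ and $L'$, respectively. Both sequences are therefore SIE trajectories. Their plants differ, because the slopes differ.

The matrices $\Pi,\Pi'$ and the slopes are uniformly bounded, and hence so are the spectral radii of the plants. For all large $t$,

$$
\|\nu_t\|\le\big(\|\Pi\|+K\|\Pi-\Pi'\|\big)\|\chi_t\|.
$$

Every entry of $\chi_{t+1}$ is an entry of $\chi_t$, $\nu_t$ or $\bar u_t^b$. Thus $v_t=O(\mu^t)$, with $\mu$ independent of the pair.

For (b), run (12) with $P=0$ until the first time $t$ with $\gamma_t\ne0$. Such a time exists by the spanning property, and both residuals vanish before it. At that time, use instead the map $P$ given by Lemma 5 for the line $\mathbb R\gamma_t$, and stop with $u_t=0$. Since $L$ and $L'$ are distinct lines, (11) shows that $e_t$ spans $L$ and $e'_t$ spans $L'$. The plants are bounded as in (a). ∎

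### D. The Minimal Orders

The preceding lemmas and Sec. IV combine into the main result.

**Theorem 1.** Let $q,m\ge1$, $r\ge2$, $\ell=q+m$ and $N_0=\ell(r\ell+r-m)$. For the observers (2), the following hold.

1. $N_{\rm cap}=N_0$ if $m\ge2$, and $N_{\rm cap}=N_0-\ell$ if $m=1$.
2. If $m>q$, then $N_{\rm conv}=N_0$.
3. If $m=q$, then $N_{\rm conv}\ge N_0-\ell$.
4. If $m<q$, then $N_{\rm conv}\ge N_0-\ell-q\max(r-m-1,0)$.
5. If $m\le q$, and either $m=1$ or $r\ge3\ell^2$, then $N_{\rm conv}\le N_0-\ell$.

In particular, for $m\ge2$ and $r\ge3\ell^2$, we have $N_{\rm conv}<N_{\rm cap}$ if and only if $m\le q$.

*Proof.* All upper bounds were obtained in Sec. IV.

*Lower bounds in 1–3.* Fix $j$, and set $T=T_*-\max(m,j+1)$. Use the periodic reference. Since $T\le t_1-1$, a prefix splits as $(h,c)$, where $h$ is a history of length $T$. Choose a nonempty open product $\mathcal O\times\mathcal C$ inside the neighborhood of Lemma 6. Since $T\le T_*-m$, we may assume that the window span $V(h)$ is regular for every $h\in\mathcal O$.

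We claim that

$$
\bigcap_{c\in\mathcal C}V(h,c)=V(h). \tag{13}
$$

Let $\xi=\operatorname{col}(y,\phi)$ lie in the intersection. Fix $c_0\in\mathcal C$ and a plant $\Theta^0$ consistent with $(h,c_0)$. Every nearby plant $\Theta$ consistent with $h$, when driven by the inputs in $c_0$, generates some $c\in\mathcal C$. Hence $y=\Theta\phi$ for all these plants.

If $\phi$ were outside the span of the regressors of $h$, a small rank-one change of $\Theta^0$ would preserve consistency with $h$ and change $\Theta^0\phi$. So $\phi$ lies in that span, and $\xi\in V(h)$. This proves (13).

Let $h\ne h'$ belong to $\mathcal O$. If the prefixes $(h,c)$ and $(h',c)$ had $\Delta=0$ for every $c\in\mathcal C$, then (13) would put all windows of $\delta=h-h'$ in $V(h)$. This contradicts (R). Thus some $c$ gives $\Delta\ne0$.

For $j=1$, Lemmas 6(b) and 3 now give

$$
N_{\rm cap}\ge\ell\big(T_*-\max(m,2)\big).
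$$

If $m\ge q$, take $j=q$. The hypothesis of Lemma 6(a) then holds for every nonzero $\Delta$, so

$$
N_{\rm conv}\ge\ell\big(T_*-\max(m,q+1)\big).
$$

These are the lower bounds in 1–3.

*Lower bound in 4.* Take $j=m$ and $T=t_1-1=T_*-m-1$. We restrict attention to a family of histories on which Lemma 6(a) can be used.

Let $v^0$ be the sequence of Lemma 4(b). Its windows vanish for $t\ge r+d$. By the first basis in (7), it is an SIE trajectory of some plant $\Theta^0$. By the third, deleting the last block maps $\mathcal G(\Theta^0)$ onto $\mathbb R^{d-m}$. Hence $\dim\ker\Theta_r^0=m$, and $\Theta^0_r$ has $q$ independent columns.

Continue the prefix of $v^0$ with zero residuals. This gives a linear recursion $\chi_{t+1}=G\chi_t$. The matrix $G$ maps the second basis in (7) to the third, so it is invertible. The continuation is therefore a reference.

Consider the trajectories near $v^0$ that agree with $v^0$ for $t\ge T$. They are all SIE, and they can be parametrized as follows.

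- If $T\le d$, the first $T$ samples are free. This gives $\ell T$ parameters.
- If $T>d$, choose $\Theta$ near $\Theta^0$. Solve $y_t=\Theta\phi_t$ backwards, for $t=T+r-1,\dots,r$, for the $q$ entries of $v_{t-r}$ corresponding to the independent columns. The other $m$ entries are free. This gives $qd+mT$ parameters, and the parametrization is injective because SIE determines $\Theta$.

In both cases we have a continuous injective family of dimension

$$
\ell T-q\max(T-d,0)=N_0-\ell-q\max(r-m-1,0).
$$

Take two distinct members. If their plants differ, their common finitely supported tail gives a conflict, and the plants are uniformly bounded.

Otherwise they share a plant $\Theta$. Then $V(\pi)$, $V(\pi')$ and all windows of $\delta$ lie in $\mathcal G(\Theta)$. Since $\nu_t(\delta)=0$ for $t\ge t_1$, (10) gives

$$
\Delta\subset\{\nu:(\nu,0)\in\mathcal G(\Theta)\}.
$$

The space on the right has dimension $m$. Moreover, $V(\pi)$ is regular by the third basis in (7), so (R) gives $\Delta\ne0$. Lemma 6(a) provides a conflict with a uniform $\mu$. Lemma 3 completes the proof. ∎

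## VI. Numerical Comparison

The table evaluates Theorem 1 for four plant sizes. The first is that of the example in [1]. For comparison, we list the size of the second filter layer of [1] and the order $(q+1)d$ of a normalized gradient observer for (1), whose convergence guarantee assumes PE.

| $(q,m,r)$ | Second layer of [1] | $N_{\rm cap}$ | $N_{\rm conv}$ | Gradient under PE |
|---|---|---|---|---|
| $(1,2,3)$ | 90 | 30 | 30 | 18 |
| $(2,3,4)$ | 1224 | 105 | 105 | 60 |
| $(2,2,48)$ | 115920 | 952 | 948 | 576 |
| $(3,1,4)$ | 1890 | 72 | 66 to 72 | 64 |

For $m>q$, every observer that converges under IE needs at least $N_0-(q+1)d=m\ell(r-1)$ more states than the gradient observer.

More outputs can also mean less memory. For $n=40$ and $m=5$, passing from $q=1$ to $q=4$ raises the number of parameters from 240 to 360, yet lowers the minimal order from 1650 to 855.

## VII. Conclusion

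For the plant class of [1] with $r\ge2$, we determined the least order of a piecewise continuous observer that knows the parameters as soon as the excitation condition holds. With more inputs than outputs, asymptotic convergence costs exactly as much. With $2\le m\le q$ and $r\ge3\ell^2$, later measurements can replace $\ell$ of the stored numbers, and this saving is optimal for square plants.

The exact value of $N_{\rm conv}$ remains open in two ranges. For $m<q$, our bounds differ by fewer than $n$ states. For $m=q\ge2$ and $r<3\ell^2$, they differ by $\ell$.

The constructions assume exact arithmetic and noise-free data, and we make no claim about their numerical robustness. The lower bounds use the fact that Definition 1 allows an arbitrarily small $\zeta$. Determining the minimal order under noise, or with a known excitation level, is left for future work.
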